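\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Defi}[thm]{Definition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\epsilon}
\newcommand{\Search}{\textsc{Search}}
\newcommand{\Extract}{\textsc{Extract}}
\newcommand{\Harvest}{\textsc{Harvest}}
\title{Optimal One-Sided Distribution-Free\\Junta Testing in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

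\begin{abstract}
We determine the query complexity of adaptive one-sided distribution-free
testing of Boolean $k$-juntas as a joint function of the dimension $n$,
the junta size $k$, the distance $\eps$ and the error probability $\delta$.
Put $\kappa=\log_2(2+\eps2^k)$ and $\mu=\min\{n-k,\kappa\}$. For all
$1\le k<n$, $0<\eps\le1/16$ and $0<\delta\le1/3$, the complexity is
\[
\Theta\!\left(\min\left\{2^n,\;
k\log\frac{\min\{n-k,\,k/\delta\}}{\eps}
+\frac{\mu\log(2\kappa/\mu)+\log(1/\delta)}{\eps}\right\}\right).
\]
At constant $\delta$ this is $O(k\log(k+1)+\kappa/\eps)$ for every $n$,
which improves both terms of Zhang's bound $O(k^2\log(k+1)+k/\eps)$.
The usual term $k/\eps$ is not optimal when $n-k=o(k)$. For example, at
$\eps=1/k$ the complexity is $\Theta(k^2)$ for $n\ge2k$ but
$\Theta(k\log k)$ for $n=k+1$. This saving comes from a subroutine that,
given any Boolean function and a point of sensitivity $s$, finds at least
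$s/2$ disjoint relevant blocks in expectation, at logarithmic cost per
block. The lower bound applies to one-sided testers and holds already for
the uniform distribution. Throughout the stated range, therefore, an
unknown distribution costs a one-sided tester only a constant factor.
\end{abstract}

\section{Introduction}
A function $f:\{0,1\}^n\to\{0,1\}$ with at most $k$ relevant coordinates
is called a $k$-junta. In distribution-free junta testing, an algorithm
can evaluate $f$ anywhere and can draw points from an unknown distribution
$\D$. It has to tell $k$-juntas from functions that disagree with every
$k$-junta on a set of $\D$-measure at least $\eps$. This paper concerns
adaptive testers that never reject a $k$-junta. We determine their optimal
cost up to an absolute constant, including its dependence on the dimension
and on the error probability.

The distribution-free model goes back to Goldreich, Goldwasser and
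Ron~\cite{ggr} and was developed by Halevy and Kushilevitz~\cite{hk}.
For the uniform distribution, Fischer, Kindler, Ron, Safra and
Samorodnitsky~\cite{fkrss} showed that the cost of testing juntas need not
grow with $n$. Blais~\cite{blais} reduced it to $O(k\log(k+1)+k/\eps)$,
and Sa\u{g}lam~\cite{saglam} proved that $\Omega(k\log k)$ queries are
needed when $n$ is large.

For unknown $\D$, Liu, Chen, Servedio, Sheng and Xie~\cite{liu} observed
that binary search gives a one-sided tester with $O(k\log n+k/\eps)$
queries, and they removed the dependence on $n$ at a cost of
$\widetilde O(k^2)/\eps$. Bshouty~\cite{bshouty} reached
$O((k/\eps)\log(k/\eps))$ with two-sided error and asked for a one-sided
tester of comparable cost. The closest predecessor of the present work is
the one-sided tester of Zhang~\cite{zhang}. With error probability
$\delta$ it uses $O((k+\log(1/\delta))(k\log(k+1)+1/\eps))$ queries,
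which is $O(k^2\log(k+1)+k/\eps)$ for constant $\delta$.

All of these upper bounds are at least $k/\eps$. That is the cost of
waiting $1/\eps$ samples for each of $k+1$ relevant coordinates. Besides
removing the quadratic term, we find exactly how much of this waiting is
necessary.

\subsection{Our Main Results}
We write $\log$ for the binary logarithm. Throughout, $1\le k<n$,
$0<\eps\le1/2$ and $0<\delta\le1/3$; no function is farther than $1/2$
from both constants. Query complexity is the worst-case number of
evaluations and samples, and all implied constants are absolute. Define
\[
d=n-k,\qquad \kappa=\log(2+\eps2^k),\qquad \mu=\min\{d,\kappa\},
\]
\begin{equation}\label{eq:Q}
Q^*=\min\left\{2^n,\;
k\log\frac{\min\{d,k/\delta\}}{\eps}
+\frac{\mu\log(2\kappa/\mu)+\log(1/\delta)}{\eps}\right\}.
\end{equation}

\begin{thm}[One-sided query complexity]\label{thm:main}
There is a one-sided distribution-free $k$-junta tester with distance
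$\eps$, error $\delta$ and query complexity $O(Q^*)$. If $\eps\le1/16$,
every one-sided tester with these parameters makes $\Omega(Q^*)$ queries,
even when $\D$ is known to be uniform.
\end{thm}

The upper bound rests mainly on the following two testers.

\begin{thm}[Dimension-free tester]\label{thm:free}
For every $n$ there is a one-sided distribution-free $k$-junta tester with
distance $\eps$, error $\delta$ and query complexity
\[
O\!\left(k\log\frac{k}{\eps\delta}+\frac{\kappa+\log(1/\delta)}{\eps}\right).
\]
\end{thm}

\begin{thm}[Few excess coordinates]\label{thm:few}
If $d\le\kappa$, there is a one-sided distribution-free $k$-junta tester
with distance $\eps$, error $\delta$ and query complexity
\[
O\!\left(k\log\frac d\eps+\frac{d\log(2\kappa/d)+\log(1/\delta)}{\eps}\right).
\]
\end{thm}

The smaller accuracy term of Theorem~\ref{thm:few} is also available for
large $n$, under the promise that $f$ has only slightly more than $k$
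relevant coordinates; see Corollary~\ref{cor:promise}. Substituting
into~\eqref{eq:Q}, and using $k\log(1/\eps)\le k\log k+1/\eps$, gives the
following special cases.

\begin{cor}[Constant confidence]\label{cor:regimes}
Let $\delta=1/3$. The one-sided distribution-free query complexity is
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $O(k\log(k+1)+\kappa/\eps)$ for every $n$, and hence both
$O(k\log(k+1)+k/\eps)$ and $O(2^k+1/\eps)$;
\item $\Theta\big(k\log(d/\eps)+\eps^{-1}\log\binom nk\big)$ when
$n\le2k$ and $2^{-k/2}\le\eps\le1/16$.
\end{enumerate}
\end{cor}

Part~(i) answers Bshouty's question. Part~(ii) improves on Blais's bound
even for the uniform distribution, by a factor of order $k/\log k$ when
$n=k+1$ and $\eps=1/k$. Our optimality claims concern one-sided testers
only. Table~\ref{tab:results} compares the upper bounds.

\begin{table}[tb]
\centering
\caption{Adaptive upper bounds at constant confidence.}\label{tab:results}
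\begin{tabular}{@{}llll@{}}
\toprule
Distribution & Error & Source & Queries\\
\midrule
Uniform & one-sided & Blais~\cite{blais} & $O(k\log(k+1)+k/\eps)$\\
Uniform & two-sided & Bshouty, Haddad~\cite{bh} & $O(k2^k+1/\eps)$\\
Arbitrary & one-sided & Liu et al.~\cite{liu} &
 $\widetilde O(k^2)/\eps$ and $O(k\log n+k/\eps)$\\
Arbitrary & two-sided & Bshouty~\cite{bshouty} & $O((k/\eps)\log(k/\eps))$\\
Arbitrary & one-sided & Zhang~\cite{zhang} & $O(k^2\log(k+1)+k/\eps)$\\
Arbitrary & one-sided & Here, every $n$ & $O(k\log(k+1)+\kappa/\eps)$\\
Arbitrary & one-sided & Here, $d\le\kappa$ &
 $O(k\log(d/\eps)+(d/\eps)\log(2\kappa/d))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Further Related Work}
Bshouty and Haddad~\cite{bh} showed that $O(1/\eps)$ queries suffice, for
uniform distance and two-sided error, once $\eps\le1/(k2^k)$. Their tester
and Zhang's both generate pairwise independent probes by linear
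combinations, and we do the same. From~\cite{zhang} we also take the
certified literal check, the joint decoder and the use of a global budget.
Blocks that stand in for unknown literals are due to Liu et
al.~\cite{liu}.

The parameter $\kappa$ appears in the work of Bao, Gao and
Yao~\cite{bgy}. They show that quantum testing under the uniform
distribution takes $\Theta(\min\{2^{n/2},\sqrt{\kappa/\eps}\})$ queries
for $n\ge2k$ and $\eps\le1/8$. Their algorithm uses Fourier sampling to
recover several coordinates from a small minority set.
Section~\ref{sec:search} is a classical, distribution-free counterpart of
that idea. Our main hard instance is a parity-address function of the kind
they use; addressing functions were used earlier in~\cite{as}.

Obtaining many relevant coordinates from one sensitive point is a step in
the unateness tester of Chen and Waingarten~\cite{cw} and, for functions
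promised to be juntas, in the learner of Bshouty and Costa~\cite{bc}.
Lemma~\ref{lem:harvest} gives a guarantee of this kind at every point of
every function. Lemma~\ref{lem:pool} follows a principle of adaptive data
analysis~\cite{dwork,blanc}: a sample can be reused if little about it is
revealed. Lemma~\ref{lem:parity} adapts Sa\u{g}lam's proof~\cite{saglam}
of a lower bound of Blais, Brody and Ghazi~\cite{bbg}.

\subsection{Technical Overview}
The basic step fixes some coordinates of a point $x$, randomizes the
others, and looks for a change in $f$. We keep $x$ for as long as this
succeeds, and we draw half of the starting points uniformly. A minority
set of uniform measure $m$ is then reached in $O(1/m)$ draws, and with
constant probability it raises the number of known coordinates to about
$\log(1/m)$. The waiting times form a geometric series. Thus the first
$\log(1/\eps)$ coordinates cost $O(1/\eps)$ draws in total, and only about
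$\kappa$ coordinates remain to be found.

A dimension-free tester cannot afford to identify coordinates. It must
spend about $k$ queries to prepare a fresh mask that avoids the fixed
ones. Zhang's tester prepares new masks in each of $O(k)$ batches, since
old masks may have influenced which coordinates were found. We use a
single pool of masks for the whole execution, and we fix a coordinate only
when it is found for the \emph{second} time. A coordinate that was
unlikely to be found is unlikely to be found again, while the likely
coordinates are too few to reveal much about the pool. The search
therefore behaves almost as it would with fresh masks.

When $d$ is small, distance from $k$-juntas implies that every set of $d$
coordinates matters. We partition unexplored coordinates into $G$ random
windows of about $d/2$ coordinates each. A majority-of-three argument
shows that a sample both passes a three-query filter and is sensitive to a
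given window with probability $\Omega(\eps)$. On samples that pass, a
multiscale scan finds, in expectation, at least half as many relevant
blocks as there are sensitive windows. Progress is faster by a factor of
order $G$, and the total waiting time becomes a harmonic sum.

For the lower bound, each address of a random function selects a sparse
parity of data bits. A one-sided tester must visit enough addresses to
meet almost all data bits, which is a coupon-collector problem. It must
also isolate many of these bits, and we bound that cost by counting the
leaves of its decision tree.

\paragraph{Organization.}
Section~\ref{sec:prelim} lists the tools we use. Section~\ref{sec:search}
analyzes the search process. Sections~\ref{sec:free} and~\ref{sec:few}
give the two testers and complete the upper bound.
Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}
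The string $x^{(B)}$ is obtained from $x$ by flipping the coordinates in
$B$, and $\U$ is the uniform distribution. A \emph{fair subset} of a set
is a uniformly random subset of it. A function $f$ is \emph{$\eps$-far} if
$\Pr_{x\sim\D}[f(x)\ne g(x)]\ge\eps$ for all $k$-juntas $g$.

\begin{Defi}[One-sided tester]
A one-sided distribution-free tester with distance $\eps$ and error
$\delta$ accepts each $k$-junta with probability $1$ and accepts each
$\eps$-far function with probability at most $\delta$, whatever $\D$ is.
\end{Defi}

Since $1+L\le2^L$ for $L\ge1$, the definition of $\kappa$ gives
\begin{equation}\label{eq:kappa}
1\le\kappa\le k+1,\qquad k\le\kappa+\log(1/\eps)\le\kappa/\eps.
\end{equation}

An \emph{instance} is a pair $(B,a)$ with $f(a)\ne f(a^{(B)})$. Its block
$B$ contains a relevant coordinate, and binary search finds one with
$\lceil\log|B|\rceil$ queries. Its \emph{restriction} $g_B$ is the
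function on $\{0,1\}^B$ obtained by setting the other coordinates as in
$a$. Following~\cite{zhang}, we call the instance \emph{special} if $g_B$
is within uniform distance $1/8$ of a literal $z_i$ or $1-z_i$. This $i$
is unique, and we call it the \emph{coordinate} of the instance. The
coordinate of a nonspecial instance is defined to be $\min B$.

We use the next three results without proof.

\begin{lem}[Literal check; {\cite[Section 6.1]{zhang}}, building on~\cite{blais,liu}]
\label{lem:check}
Given an instance $(B,a)$ and $0<\eta\le1/2$, a procedure with
$O(\log(1/\eta))$ queries either passes it or returns two instances whose
blocks are disjoint subsets of $B$. A nonspecial instance passes with
probability at most $\eta$.
\end{lem}

\begin{lem}[Joint decoding; {\cite[Section 6.2]{zhang}}]\label{lem:decode}
Given an instance $(B,a)$, a map $s:B\to\F_2^r$ and an integer $q\ge1$, a
procedure with $2q$ queries outputs a vector in $\F_2^r$. If the instance
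is special with coordinate $i$, the output differs from $s(i)$ with
probability at most $2^re^{-q/32}$.
\end{lem}

\begin{lem}[{\cite[Theorem 1.3]{saglam}}]\label{lem:saglam}
Let $A$ be a symmetric matrix and $u,v$ Euclidean unit vectors, all with
nonnegative entries. Then
$\langle v,A^{k+2}u\rangle\ge\langle v,A^ku\rangle^{1+2/k}$ for every
integer $k\ge1$.
\end{lem}

We also use the \emph{median bound}~\cite{kb}: a binomial variable whose
mean is at least an integer $j$ is at least $j$ with probability at least
$1/2$. Our last tool is a standard martingale estimate.

\begin{lem}\label{lem:conc}
Let $Z_1,\dots,Z_T\in[0,C]$ be adapted to a filtration, and let $m_t$ be
the expectation of $Z_t$ given the past. Each of the inequalities
\[
\sum_tm_t\le2\sum_tZ_t+2C\ln\frac1\eta,\qquad
\sum_tZ_t\le2\sum_tm_t+2C\ln\frac1\eta
\]
holds with probability at least $1-\eta$.
\end{lem}
\begin{proof}
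On $[0,1]$ we have $e^{-z}\le1-z/2$ and $e^z\le1+2z$. Hence
$\exp(\sum_t(m_t/2-Z_t)/C)$ and $\exp(\sum_t(Z_t-2m_t)/C)$ have
expectation at most $1$. Apply Markov's inequality.
\end{proof}

\section{A persistent search for relevant coordinates}\label{sec:search}
Both testers use the following process. It leaves open how a coordinate is
chosen after a change in $f$ is observed. Any rule is allowed, and the
rule may depend on the past and on its own coins.

\begin{algorithm}[H]
\caption{$\Search(k,T)$}\label{alg:search}
Set $J=\Lambda=\varnothing$ and run at most $T$ \emph{episodes} of the
following form.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Draw $x$ from $\D$ or from $\U$, each with probability $1/2$.
\item Draw a fair subset $R\subseteq[n]\setminus J$. If
$f(x^{(R)})=f(x)$, this step is a \emph{miss} and the episode ends.
\item Otherwise the step is a \emph{hit}, and the rule supplies a
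\emph{label} $i\in R$. If $i\notin\Lambda$, add $i$ to $\Lambda$;
otherwise add $i$ to $J$.
\item If $|\Lambda|=k+1$, halt with \emph{success}. Otherwise return to
step~2 with the same $x$.
\end{enumerate}
\end{algorithm}

We always have $J\subseteq\Lambda$, and each hit enlarges one of the two
sets. So there are at most $2k+1$ hits and at most $T$ misses.

\begin{lem}[Success of the search]\label{lem:search}
If $f$ is $\eps$-far and $T>128(9\kappa+\ln(1/\eta))/\eps$, then
$\Search(k,T)$ succeeds with probability at least $1-\eta$ under every
labelling rule.
\end{lem}
\begin{proof}
Give a hit that raises $|J|$ or $|\Lambda|$ from $s$ to $s+1$ the reward
$\min\{2^s,1/\eps\}$, except that the hit causing success gets $1/\eps$.
The powers $2^s\le1/\eps$ sum to at most $2/\eps$. By~\eqref{eq:kappa}, at
most $\kappa+1$ integers $s\le k$ have $2^s>1/\eps$. The total reward is
therefore at most $(2(\kappa+3)+1)/\eps\le9\kappa/\eps$.

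Condition on the history at the start of an episode. Let $g$ take the
majority value of $f$ on each subcube obtained by fixing $J$, with ties
broken arbitrarily. A \emph{cell} is the set of points of one such subcube
on which $f\ne g$. Suppose that $x$ lies in a cell of uniform measure $m$,
and put $L=\lfloor\log(1/m)\rfloor\ge|J|+1$. Call a hit \emph{large} if it
causes success or raises a size from some $s\ge L-1$. A large hit has
reward at least $\min\{1/(4m),1/\eps\}$.

We claim that the episode contains a large hit with probability at least
$1/8$. Put
\[
P(j)=\prod_{s=j}^{L-2}(1-2^{s-L})\in[1/2,1],
\]
with the empty product equal to $1$. Consider a step of the episode before
any large hit, with current sizes $j=|J|$ and $l=|\Lambda|$. Then
$j\le l$ and $j\le L-1$. The point $x^{(R)}$ is uniform in a subcube of
measure $2^{-j}$ inside the original one, and a miss requires it to lie in
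the cell. So the step is a hit with probability at least
$1-2^{j-L}\ge1/2$.

We show that, from this step on, a large hit occurs with probability at
least $P(j)P(l)/2$. Use induction on the number of factors in $P(j)P(l)$.
A hit that is not large removes one factor $1-2^{s-L}$ with
$s\in\{j,l\}$, and this factor is at most $1-2^{j-L}$. Hence, given a hit
of either kind, the probability in question is at least
$P(j)P(l)/(2(1-2^{j-L}))$, a number that is at most $1$. Multiplying by
the probability of a hit completes the induction and proves the claim.

Let $Z$ be the reward of the episode, truncated at $1/\eps$. If some cell
has measure $m\ge\eps$, uniform starting points give
\[
\E Z\ge\frac12\cdot m\cdot\frac18\cdot\frac1{4m}=\frac1{64}.
\]
Otherwise all cells have measure below $\eps$. As $g$ is a $k$-junta, a
sample from $\D$ lies in a cell with probability at least $\eps$, and
$\E Z\ge\frac12\cdot\eps\cdot\frac18\cdot\frac1{4\eps}=\frac1{64}$.

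Set $Z=0$ for episodes after success. If the search fails, the $T$
conditional means sum to at least $T/64$. By Lemma~\ref{lem:conc}, with
probability at least $1-\eta$ they sum to at most
$(18\kappa+2\ln(1/\eta))/\eps<T/64$.
\end{proof}

If labels are chosen by binary search in $R$, they are relevant
coordinates. This gives the following.

\begin{cor}\label{cor:explicit}
An algorithm with $O(k\log n+(\kappa+\log(1/\delta))/\eps)$ queries
outputs a set of at most $k+1$ relevant coordinates of $f$. If $f$ is
$\eps$-far, the set has size $k+1$ with probability at least $1-\delta$.
\end{cor}

\section{A dimension-free tester}\label{sec:free}
\subsection{Reusing a pool of random strings}
Let $\mathcal X$ and $\Omega$ be finite sets with $\bot\in\Omega$. An
\emph{$N$-step strategy} selects at step $t$ a map
$\psi_t:\mathcal X\to\Omega$, as a deterministic function of its
\emph{view} so far. A point $u_t$ is then supplied and produces the label
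$\ell_t=\psi_t(u_t)$. The view is extended by $\ell_t$ if
$\ell_t\in\{\bot,\ell_1,\dots,\ell_{t-1}\}$, and by the symbol
$\mathsf{new}$ otherwise.

In the \emph{independent experiment}, the $u_t$ are independent and
uniform. In the \emph{pooled experiment}, a pool of $M$ pairwise
independent uniform points is drawn once, and each $u_t$ is the member of
the pool at a fresh uniform index.

\begin{lem}[Pool lemma]\label{lem:pool}
For every $N$-step strategy, the final views in the two experiments are
within total variation distance $4N^2M^{-1/4}$.
\end{lem}
\begin{proof}
Let $\pi_\psi$ be the law of $\psi(u)$ for uniform $u$. Let
$\hat\pi_\psi$ be its law for a uniform member of the pool; in the
independent experiment, set $\hat\pi_\psi=\pi_\psi$. For fixed maps
$\psi,\psi'$ and a fixed set $K\subseteq\Omega$, both experiments satisfy
$\E\hat\pi_\psi=\pi_\psi$ and
\begin{equation}\label{eq:moments}
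\operatorname{Var}\hat\pi_\psi(\ell)\le\frac{\pi_\psi(\ell)}M,\qquad
\E\sum_{\ell\in K}\hat\pi_\psi(\ell)\hat\pi_{\psi'}(\ell)
\le\max_{\ell\in K}\pi_\psi(\ell)+\frac1M.
\end{equation}
The second bound holds because two random indices coincide with
probability $1/M$ and otherwise give independent points.

Put $\tau=M^{-1/4}$. Call $\ell$ \emph{heavy} for $\psi$ if $\ell=\bot$ or
$\pi_\psi(\ell)\ge\tau^2$, and \emph{light} otherwise. At most
$2\tau^{-2}$ labels are heavy. Let $[\ell]_\psi$ be $\ell$ for a heavy
label and $*$ for a light one.

Define a \emph{reference experiment}, independent of the pool. At step
$t$ it draws $z_t=[\ell]_{\psi_t}$ with $\ell\sim\pi_{\psi_t}$. The view
is extended by $z_t$ if $z_t=\bot$, or if $z_t\ne*$ equals an earlier
$z_s$, and by $\mathsf{new}$ otherwise. The strategy chooses its maps from
this view. It suffices to show that each of our two experiments is within
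distance $2N^2\tau$ of the reference.

Run the reference experiment, and abbreviate $\pi_{\psi_t}$ and
$\hat\pi_{\psi_t}$ to $\pi_t$ and $\hat\pi_t$. Given the pool and
$z_1,\dots,z_{t-1}$, fix a coupling of $z_t$ with a label
$\ell_t\sim\hat\pi_t$ that maximizes $\Pr[[\ell_t]_{\psi_t}=z_t]$. Draw
$\ell_t$ from its conditional law given $z_t$, using fresh coins. Then
$\ell_t$ has law $\hat\pi_t$ given the pool and all earlier pairs
$(z_s,\ell_s)$. So these labels realize our experiment up to and including
the first step at which their view differs from the reference view.

Say that $t$ is a \emph{mismatch} if $[\ell_t]_{\psi_t}\ne z_t$. Say that
$s<t$ \emph{clash} if $s$ is not a mismatch and $\ell_s=\ell_t$ is light
for $\psi_s$ or for $\psi_t$. Without mismatches and clashes,
$\ell_s=\ell_t$ holds exactly when $z_s=z_t\ne*$, and the two views agree.

By~\eqref{eq:moments} and the Cauchy--Schwarz inequality, step $t$ is a
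mismatch with probability at most
\[
\E\sum_{\ell\text{ heavy for }\psi_t}|\hat\pi_t(\ell)-\pi_t(\ell)|
\le\sqrt{2\tau^{-2}/M}\le2\tau.
\]
Now fix $s<t$. A clash whose label is heavy for $\psi_s$ requires
$\ell_t=z_s$ with $z_s$ light for $\psi_t$. Since $z_s$ and $\psi_t$ are
independent of the pool, this has probability at most $\tau^2$.

A clash whose label is light for $\psi_s$ requires $z_s=*$. Let $p_s$ be
the probability of $z_s=*$ given $z_1,\dots,z_{s-1}$. The event that
$z_s=*$ and $p_s<\tau$ has probability at most $\tau$. If $z_s=*$ and
$p_s\ge\tau$, condition on the pool and on $z_1,\dots,z_{t-1}$. Then
$\ell_s$ takes each value $\ell$ with probability at most
$\hat\pi_s(\ell)/\tau$, and $\ell_t\sim\hat\pi_t$ is independent of it.
By~\eqref{eq:moments}, this case contributes at most
$(\tau^2+1/M)/\tau\le2\tau$.

Each pair thus clashes with probability at most $4\tau$. The views differ
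with probability at most $2N\tau+4\binom N2\tau=2N^2\tau$.
\end{proof}

\subsection{The Algorithm}
Set
\[
T=\left\lfloor\frac{128(9\kappa+\ln(2/\delta))}\eps\right\rfloor+1,
\qquad N=T+2k+1,
\]
and let $b$ be the least integer with $M:=2^b-1\ge(16N^2/\delta)^4$. Then
$b=O(\log(k/(\eps\delta)))$.

\paragraph{$\Extract(x,R)$.}
The input satisfies $f(x)\ne f(x^{(R)})$. Start with the instance
$(B,a)=(R,x)$ and halve it $b$ times, as follows. Draw a fair subset
$P\subseteq B$, and continue with $(P,a)$ if $f(a^{(P)})\ne f(a)$ and with
$(B\setminus P,a^{(P)})$ otherwise. Next apply Lemma~\ref{lem:check} with
$\eta=2^{-b}$ to the resulting instance, and recursively to both children
of every split. Report \emph{overflow} as soon as there are $k+1$ current
instances. Otherwise return the list of instances that passed. Their
blocks are disjoint subsets of $R$.

\begin{algorithm}[H]
\caption{Dimension-free tester}\label{alg:free}
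Give each $v\in[n]$ an independent uniform \emph{signature}
$(\nu(v),h(v),\sigma(v))\in(\F_2^b)^3$, and call $\nu(v)$ its \emph{name}.
Keep a set $\hat\Lambda$ of names and a set $\hat J$ of signatures, both
initially empty. No name is marked at first. Run $T$ episodes of the
following form, and accept if they all end.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Draw $x$ from $\D$ or from $\U$, each with probability $1/2$.
\item Draw a uniform nonzero $c\in\F_2^b$ and put
\[
R=\Big\{v:\Big\langle c,\ \sigma(v)+
\sum_{(\hat\nu,\hat h,\hat\sigma)\in\hat J:\ \hat h=h(v)}\hat\sigma
\Big\rangle=1\Big\}.
\]
If $f(x^{(R)})=f(x)$, end the episode.
\item Call $\Extract(x,R)$, and reject on overflow.
\item For each returned instance $(B,a)$, decode a signature
$(\hat\nu,\hat h,\hat\sigma)$ by Lemma~\ref{lem:decode} with $r=3b$ and
$q=128b$. Put $K=B\cap\nu^{-1}(\hat\nu)$. Mark the name $\hat\nu$ if
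$g_B(z)\ne g_B(z^{(K)})$ for one of $b$ independent uniform strings $z$.
\item Reject if $k+1$ names are marked. Otherwise accept if at least
$3k+2$ instances have been returned since the start of the execution.
\item Take the signature decoded from the first instance of this call. If
its name is not in $\hat\Lambda$, add the name to $\hat\Lambda$; otherwise
add the signature to $\hat J$. Return to step~2.
\end{enumerate}
\end{algorithm}

\subsection{Correctness Analysis}
An overflow exhibits $k+1$ disjoint blocks that each contain a relevant
coordinate. If a name $\hat\nu$ is marked, then $\nu^{-1}(\hat\nu)$
contains a relevant coordinate, and these sets are disjoint for distinct
names. Hence a $k$-junta is never rejected.

Let $f$ be $\eps$-far. We compare the tester with a \emph{shadow process}.
This is $\Search(k,T)$ with two specifications. First, step $t$ receives a
string $u=u_t\in\F_2^n$ and uses the mask
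\[
R_J(u)=\Big\{v\notin J:\ u(v)+\sum_{i\in J:\ h(i)=h(v)}u(i)=1\Big\}.
\]
Second, the label of a hit is the coordinate of the first instance
returned by $\Extract(x,R_J(u))$, or $\min R_J(u)$ on overflow. Let
$\mathcal G$ be the event that the shadow process succeeds and that $h$ is
injective on its final set $J$.

Suppose first that the $u_t$ are independent and uniform. Given $h$ and
the past, each mask is then a fair subset of $[n]\setminus J$. So
Lemma~\ref{lem:search} applies, and the final $J$ is independent of $h$.
Thus $\mathcal G$ fails with probability at most $\delta/2+k^22^{-b}$.

Now let $u_t(v)=\langle c_t,\sigma(v)\rangle$ for independent uniform
nonzero $c_t$. The $M$ strings indexed by nonzero $c$ are uniform and
pairwise independent, since distinct nonzero vectors over $\F_2$ are
linearly independent. Fix $h$, the starting points of all episodes, and
the coins of $\Extract$ at every step. Give the label $\bot$ to misses and
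to steps after termination. The view then determines $J$, which is the set
of repeated labels other than $\bot$. It also determines $|\Lambda|$ and
the current episode. The shadow process is therefore an $N$-step strategy,
and its view determines whether $\mathcal G$ holds. By
Lemma~\ref{lem:pool}, averaged over the fixed choices,
\begin{equation}\label{eq:G}
\Pr[\mathcal G\text{ fails}]\le\delta/2+k^22^{-b}+\delta/4.
\end{equation}

Perform step~4 of the tester on every instance returned in this pooled
shadow process, without letting the results affect the process. Call the
coordinates of the returned instances \emph{produced}. There are at most
$3k$ calls to $\Extract$, each with at most $3k$ checks, and at most
$3k^2$ returned instances. We consider four kinds of error.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item A nonspecial instance passes. This has probability at most
$9k^22^{-b}$.
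\item A returned special instance is decoded incorrectly, or its name is
not marked. Decoding fails with probability at most
$2^{3b}e^{-4b}\le2^{-b}$. After correct decoding, $K$ contains the
coordinate of the instance, so each string $z$ works with probability at
least $1-2/8$. The total is at most $6k^22^{-b}$.
\item Two distinct produced coordinates have the same name. The shadow
process is independent of $\nu$, so this has probability at most
$\binom{3k^2}2 2^{-b}$.
\item In some call, two distinct coordinates produced in earlier calls
both survive the halving. A given pair survives a round only if $P$ does
not separate it. The total is at most $3k\binom{3k^2}2 2^{-b}$.
\end{enumerate}
These bounds and~\eqref{eq:G} sum to at most
$3\delta/4+34k^52^{-b}\le\delta$.

Assume that $\mathcal G$ holds and that no error occurs, and run the
tester with the same coins. By induction on the steps, until the tester
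halts, $\hat\Lambda$ consists of the names of $\Lambda$, the set $\hat J$
consists of the signatures of $J$, and the two masks are equal. Here the
injectivity of $h$ ensures that the tester's mask avoids $J$. Every
produced coordinate has its own name, and that name is marked.

By~(d), all but at most one of the coordinates produced in a call are new.
If $3k+2$ instances have been returned, then at least
$3k+2-(2k+1)=k+1$ names are marked. So step~5 never accepts. Finally the
shadow process reaches $|\Lambda|=k+1$, and by that time the tester has
rejected.

\subsection{Query bound}
By step~5, at most $4k+1$ instances are ever returned. A call to
$\Extract$ that ends with $s$ instances uses $b$ halving queries and at
most $2s-1$ checks, and at most one call overflows. Step~4 costs $O(b)$
per instance. Hits therefore cost $O(kb)$ in total, while starting points
and misses cost $O(T)$. This proves Theorem~\ref{thm:free}.

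\section{A tester for few excess coordinates}\label{sec:few}
\subsection{Subroutine for finding many relevant blocks}
Let $G$ be a power of two, and let $F$ be a Boolean function on the
subsets of $[G]$, with $F(\varnothing)$ known. Call $A$ \emph{sensitive}
if $F(A)\ne F(\varnothing)$, and let $s(F)$ be the number of sensitive
singletons. A set that contains a sensitive singleton need not be
sensitive, so ordinary group testing does not apply. The next procedure
turns each such cancellation into another relevant set.

\begin{algorithm}[H]
\caption{$\Harvest(F)$}\label{alg:harvest}
For the levels $a=1,2,4,\dots,G$ in turn, do the following. Return nothing
if no level returns.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Draw a fresh uniform ordered partition $A_1,\dots,A_{G/a}$ of $[G]$
into sets of size $a$, and query $F(A_1)$. If $A_1$ is not sensitive, go
to the next level.
\item Query $F(A_j)$ and $F(A_1\cup A_j)$ for all $j\ge2$. Return $A_1$
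together with every $A_j$ that is sensitive or satisfies
$F(A_1\cup A_j)\ne F(A_1)$.
\end{enumerate}
\end{algorithm}

The returned sets are disjoint. Each comes with two arguments that differ
exactly on that set and have different values of $F$.

\begin{lem}[Yield and cost]\label{lem:harvest}
For every $F$, the number $X$ of returned sets satisfies
$\E X\ge s(F)/2$. The procedure makes at most $3G$ queries, and at most
$(1+\log G)(1+4\E X)$ queries in expectation.
\end{lem}
\begin{proof}
Condition on reaching level $a$, and put $m=G/a$. Let $q_a$ be the
probability that a uniform $a$-set is sensitive, and let $u_a=mq_a$. Let
$y_a$ be the expected number of sets returned at this level, and $V_a$ the
expected number returned at this or a later level. We first prove
\begin{equation}\label{eq:two}
y_a\ge q_au_a,\qquad\text{and}\qquad u_{2a}\ge u_a-y_a\quad\text{if }a<G.
\end{equation}
Let $S$ be the number of sensitive parts. By symmetry among the parts,
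\[
y_a\ge\E[\mathbf 1\{A_1\text{ sensitive}\}\,S]
=\frac{\E S^2}m\ge\frac{(\E S)^2}m=q_au_a.
\]
Next let $c_a\le q_a$ be the probability that $A_2$ is returned, so that
$y_a=q_a+(m-1)c_a\ge mc_a$. With probability $q_a-c_a$, the set $A_1$ is
sensitive and $A_2$ is not returned. In that event $A_1\cup A_2$ is
sensitive and $A_2$ is not. Exchanging $A_1$ and $A_2$ gives a disjoint
event of the same probability. Since $A_1\cup A_2$ is a uniform $2a$-set,
$q_{2a}\ge2(q_a-c_a)$. Multiplying by $m/2$ gives
$u_{2a}\ge u_a-mc_a\ge u_a-y_a$.

We now show $V_a\ge u_a/2$ by downward induction. We have $V_G=u_G$. For
$a<G$, the two inequalities in~\eqref{eq:two} give
\[
V_a=y_a+(1-q_a)V_{2a}
\ge y_a+\frac{(1-q_a)(u_a-y_a)}2
\ge\frac{u_a}2+\frac{y_a-q_au_a}2\ge\frac{u_a}2.
\]
In particular $\E X=V_1\ge u_1/2=s(F)/2$.

Let $p_a$ be the probability of reaching level $a$. That level costs at
most $p_a(1+2u_a)\le1+4p_aV_a\le1+4\E X$ queries in expectation, and there
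are $1+\log G$ levels. Step~2 is executed at most once, so the worst-case
cost is at most $1+\log G+2G\le3G$.
\end{proof}

\subsection{A single trial}
Put
\[
\Gamma=\frac1{\eps\log(1/\eps)}\ge1,\qquad
\rho(r)=\min\{\max\{r/d,1\},\Gamma\},\qquad \lambda=3\log(1/\eps).
\]
A trial starts from a set $I$ of at most $k$ known relevant coordinates.
Let $r=n-|I|\ge d$, and let $G$ be the power of two with
$\rho(r)<G\le2\rho(r)$. Then $G\ge2$ and $Gd/2\le\min\{r,d/\eps\}$.

\begin{algorithm}[H]
\caption{\textsc{Trial}$(I)$}\label{alg:trial}
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Choose any $R\subseteq[n]\setminus I$ of size $Gd/2$. Place each
element of $R$ independently and uniformly in one of $G$ \emph{windows}
$W_1,\dots,W_G$. Independently draw a fair subset $W_0\subseteq R$ and a
sample $x\sim\D$.
\item If $f(x)=f(x^{(W_0)})=f(x^{(W_1)})$, stop. Otherwise the trial is
\emph{triggered}.
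\item Run $\Harvest$ on $F(A)=f\big(x^{(\bigcup_{j\in A}W_j)}\big)$. For
each returned set, find a relevant coordinate in the union of its windows
by binary search. If nothing is returned, find one from the disagreement
in step~2. Add the coordinates found to $I$.
\end{enumerate}
\end{algorithm}

\begin{lem}[Progress of a trial]\label{lem:trial}
Let $Y\le G$ be the number of coordinates added, and let $H$ be the number
of queries made by $\Harvest$. Then $H\le6/\eps$, $\lambda Y\le6/\eps$ and
$\E H\le5\lambda\,\E Y$. If $f$ is $\eps$-far, then $\E Y\ge\eps G/16$.
\end{lem}
\begin{proof}
The first two bounds follow from $H\le3G$ and $G\le2\Gamma$. In a
triggered trial $Y=\max\{1,X\}$, and $1+\log G\le\log(4/\eps)\le\lambda$.
So Lemma~\ref{lem:harvest} gives $\E H\le5\lambda\,\E Y$.

Let $f$ be $\eps$-far, and let $E_j$ be the event
$f(x^{(W_j)})\ne f(x)$. The size of $A=W_1\cup W_2$ is binomial with mean
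$d$, so $|A|\ge d$ with probability at least $1/2$. Condition on such an
$A$. Then $W_1$ is a fair subset of $A$ and $W_2=A\setminus W_1$. Hence
$x^{(W_0)}$, $x^{(W_1)}$ and $x^{(W_2)}$ are obtained from $x$ by writing,
respectively, a string $w$ on $R$, a string $v$ on $A$, and the complement
of $v$ on $A$. Here $w$ and $v$ are uniform, and $x,w,v$ are independent.

Fix $w$ and $v$. Each of the three values of $f$ is then a function of $x$
that ignores the coordinates in $A$. Their majority is therefore a
$k$-junta, and it differs from $f(x)$ with probability at least $\eps$.
When it does, at least two of $E_0,E_1,E_2$ occur, and so does one of the
events
\[
(E_0\cup E_1)\cap E_2,\qquad (E_0\cup E_2)\cap E_1.
\]
Averaging over $w$, $v$ and $A$, the union of these two events has
probability at least $\eps/2$. They are equally likely. By symmetry among
the windows, $\Pr[(E_0\cup E_1)\cap E_j]\ge\eps/4$ for every $j\ge2$.

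The trial is triggered exactly on $E_0\cup E_1$. By
Lemma~\ref{lem:harvest},
\[
\E Y\ge\frac12\,\E[\mathbf 1_{E_0\cup E_1}\,s(F)]
\ge\frac{(G-1)\eps}8\ge\frac{\eps G}{16}.\qedhere
\]
\end{proof}

\subsection{Global budget and query bound}
\begin{proof}[Proof of Theorem~\ref{thm:few}]
The tester has two stages. It rejects only after finding $k+1$ relevant
coordinates, so it is one-sided.

\emph{Stage 1.} Let $k'=\min\{k,\lfloor\log(1/\eps)\rfloor\}\ge1$. Run the
algorithm of Corollary~\ref{cor:explicit} with $k'$ and $\delta/4$ in
place of $k$ and $\delta$, and let $I$ be its output. Accept if
$|I|\le k'$, and reject if $|I|=k+1$. A function that is $\eps$-far from
$k$-juntas is also $\eps$-far from $k'$-juntas, so it is accepted here
with probability at most $\delta/4$. We have $\log(2+\eps2^{k'})\le2$ and
$n\le k+\kappa\le4^k$. The stage therefore costs
$O(k\log(1/\eps)+\log(1/\delta)/\eps)$.

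\emph{Stage 2.} If the tester has not halted, then
$|I|=k'+1>\log(1/\eps)$. By~\eqref{eq:kappa}, the number $r_0=n-|I|$
satisfies $d\le r_0\le d+\kappa\le2\kappa$. Put
\[
\Psi=\sum_{s=1}^{r_0}\frac1{\rho(s)}\le\frac{r_0}\Gamma+d+d\ln\frac{r_0}d,
\qquad
T=\left\lfloor\frac{32(\Psi+2\ln(4/\delta))}\eps\right\rfloor+1,
\]
\[
H_{\max}=20\lambda r_0+\frac{132\ln(4/\delta)}\eps.
\]
Run trials, and reject as soon as $|I|>k$. Otherwise accept after $T$
trials, or after a trial that takes the total cost of $\Harvest$ above
$H_{\max}$.

For soundness, let $f$ be $\eps$-far and first ignore the limit
$H_{\max}$. If trial $t$ starts with $r$ unknown coordinates and adds
$Y_t$, set $Z_t=Y_t/\rho(r)\in[0,2]$. Set all variables to zero after
rejection. Since $\rho$ is nondecreasing, $\sum_tZ_t\le\Psi$. By
Lemma~\ref{lem:trial}, $Z_t$ has conditional mean at least $\eps/16$
whenever trial $t$ is executed. As $T\eps/16>2\Psi+4\ln(4/\delta)$,
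Lemma~\ref{lem:conc} shows that the stage rejects with probability at
least $1-\delta/4$.

Apply Lemma~\ref{lem:conc} twice more, to the costs $H_t$ and to
$\lambda Y_t$, with $C=6/\eps$. Write $\E_t$ for expectation given the
past. With probability at least $1-\delta/2$,
\[
\sum_tH_t\le10\sum_t\E_t[\lambda Y_t]+\frac{12\ln(4/\delta)}\eps
\le20\lambda\sum_tY_t+\frac{132\ln(4/\delta)}\eps\le H_{\max}.
\]
In that event the limit has no effect. The total error is at most
$\delta$.

Stage~2 spends $O(T)$ queries in steps~1 and~2 of its trials, at most
$H_{\max}+6/\eps$ in $\Harvest$, and $O(r_0\log(d/\eps))$ in binary
searches. Since $r_0/(\Gamma\eps)=r_0\log(1/\eps)$ and
$r_0\le2\kappa=O(k)$, the stated bound follows.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Reading all of $f$ costs $2^n$, so we need only match the second entry of
the minimum in~\eqref{eq:Q}. If $d\le\kappa$, then $d\le k+1\le k/\delta$,
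and Theorem~\ref{thm:few} applies. Let $d>\kappa$, so that $\mu=\kappa$.
If $k/\delta\le d$, use Theorem~\ref{thm:free}. Otherwise use
Corollary~\ref{cor:explicit} and reject when it outputs $k+1$ coordinates.
By~\eqref{eq:kappa}, $n=k+d\le2d/\eps$, so its term $k\log n$ is
$O(k\log(d/\eps))$.
\end{proof}

\begin{cor}[Few excess coordinates in high dimension]\label{cor:promise}
Let $d'$ be an integer with $1\le d'\le\mu$. There is an algorithm that
accepts every $k$-junta and rejects, with probability at least $1-\delta$,
every $\eps$-far function with at most $k+d'$ relevant coordinates. Its
query complexity is
\[
O\!\left(k\log\frac k{\eps\delta}
+\frac{d'\log(2\kappa/d')+\log(1/\delta)}\eps\right).
\]
\end{cor}
\begin{proof}
Let $K=k+d'\le2k+1$, and distribute $[n]$ at random among
$\lceil K^2/\delta\rceil$ buckets. Run the tester of
Theorem~\ref{thm:few} with error $\delta/2$, treating buckets as
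coordinates and always flipping a bucket as a whole. Replace $d$ by $d'$,
put $r=K-|I|$, and let $R$ consist of all buckets outside $I$. Rejection
still requires $k+1$ disjoint blocks with relevant coordinates.

For an input covered by the promise, fix a set $S$ of size $K$ that
contains its relevant coordinates. With probability at least
$1-\delta/2$, no bucket contains two elements of $S$. In that case
Stage~1 is a run of $\Search$ on $f$ regarded as a function of $S$. In
Lemma~\ref{lem:trial}, the number of elements of $S$ in the first two
windows is binomial with mean $2r/G\ge d'$. When it is at least $d'$, the
majority function depends on at most $k$ elements of $S$. The rest of the
analysis is unchanged, except that each of the $O(k)$ binary searches now
costs $O(\log(k/\delta))$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
In this section $\eps\le1/16$ and $\D=\U$. Fix a one-sided tester with
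distance $\eps$, error $\delta$ and query complexity $q$. It can generate
its own samples, so it is a distribution over decision trees of depth at
most $q$ that accept all $k$-juntas. Such a tree accepts $f$ whenever some
$k$-junta agrees with $f$ on the queried points. By averaging, for every
random function $f$, one of these trees satisfies
\begin{equation}\label{eq:yao}
\Pr_f[\text{the tree accepts }f]\le\delta+\Pr_f[f\text{ is not $\eps$-far}].
\end{equation}
Each proof below defines a random $f$ and then considers such a tree. We
use the inequality $1-z\ge4^{-z}$ for $0\le z\le1/2$.

\subsection{The cost of collecting and isolating coordinates}
\begin{lem}\label{lem:address}
If $\kappa\ge32$, then
$q=\Omega\big(\kappa\log(\mu/\eps)+(\mu/\eps)\log(2\kappa/\mu)\big)$.
\end{lem}
\begin{proof}
Set
\[
t=\lfloor\kappa/2\rfloor\ge16,\quad \ell=k-t,\quad
d'=\min\{d,\lfloor\kappa/8\rfloor\},\quad N=t+d',\quad p=\frac{8\eps}{d'}.
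\]
Then $\ell\ge1$, $\mu/16\le d'\le\min\{\mu,t/4\}$, $p\le1/2$ and
$\ell+N=k+d'\le n$. Use $\ell$ coordinates as an address $a$ and $N$
others as data $y$. For each address, form $S_a\subseteq[N]$ by including
each element with probability $p$, all choices being independent. Define
\[
f(a,y)=\bigoplus_{j=1}^\ell a_j\ \oplus\ \bigoplus_{i\in S_a}y_i.
\]

\emph{Distance.} A $k$-junta ignores an address bit or ignores $d'$ data
bits. For fixed $a$, flipping an address bit adds to $f$ the constant $1$
plus a parity of $y$, so it changes $f$ for at least half of all $y$. A
function that ignores this bit is therefore at distance at least $1/4$.

A function that ignores a set $A$ of $d'$ data bits errs on half of the
inputs at each address with $S_a\cap A\ne\varnothing$. Each address has
this property independently, with probability at least
$1-e^{-8\eps}\ge4\eps$. By the Chernoff bound, the fraction of such
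addresses is below $2\eps$ with probability at most $\exp(-\eps2^\ell/2)$.
Here $\eps2^\ell=(2^\kappa-2)2^{-t}\ge2^{t-1}$. A union bound over $A$
shows that $f$ fails to be $\eps$-far with probability at most
$2^{2t}\exp(-2^{t-2})<1/10$. By~\eqref{eq:yao}, the tree accepts with
probability less than $1/2$.

\emph{Collecting.} Generate each $S_a$ when its address is first queried,
by taking the next member of an independent sequence of random sets. The
number of data bits outside the first $q$ members is binomial with mean
$N(1-p)^q$. If there are $d'$ such bits, setting them to zero in $f$ gives
a $k$-junta that agrees with all answers, and the tree accepts. By the
median bound, we must have $N(1-p)^q<d'$. Since
$N/d'\ge\max\{4,\kappa/(3\mu)\}$, this gives
\[
q>\frac{\log(N/d')}{2p}=\Omega\!\left(\frac\mu\eps\log\frac{2\kappa}\mu\right).
\]

\emph{Isolating.} Let $s=\lfloor t/2\rfloor\ge8$, so that $N\le3s$. Fix a
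leaf of the tree and the at most $q$ points queried on its path. For
$K\subseteq[N]$, group these points into classes according to their
address and their data bits in $K$. Let $U(K)$ be the set of pairs $(a,i)$
such that data bit $i$ is not constant on some class with address $a$.

The set $U(K)$ can only shrink as $K$ grows. Adding $i$ to $K$ increases
the number of classes by at least $|\{a:(a,i)\in U(K)\}|$, which is at
least $|U(K)|/N$ for the best $i$. Starting from the empty set, make $s$
such greedy choices. As there are never more than $q$ classes, the result
is a set $K$ with
\[
|K|\le s,\qquad |U(K)|\le qN/s\le3q.
\]
Both $K$ and $U(K)$ depend only on the leaf. Call the leaf \emph{rich} for
$f$ if at least $s$ pairs $(a,i)\in U(K)$ have $i\in S_a$. A fixed leaf is
rich with probability at most $2^{3q}p^s$. So some leaf is rich with
probability at most $2^{4q}p^s$.

Suppose that $f$ reaches a leaf that is not rich. Let $K'$ consist of $K$
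and all $i$ for which some $(a,i)\in U(K)$ has $i\in S_a$. Then
$|K'|\le2s\le t$. Take two queried points with the same address $a$ and
the same data on $K'$. If they differed at some $i\in S_a$, then
$(a,i)\in U(K)$ and so $i\in K'$, which is impossible. Hence they have the
same value of $f$. The answers thus agree with a function of at most
$\ell+t=k$ coordinates, and the tree accepts.

It follows that $2^{4q}p^s>1/2$, that is, $q>(s\log(1/p)-1)/4$. Since
$1/p\ge\max\{2,\mu/(128\eps)\}$, this is $\Omega(\kappa\log(\mu/\eps))$.
\end{proof}

\subsection{The cost of confidence}
\begin{lem}\label{lem:sparse}
We have $q=\Omega(\min\{2^n,\log(1/\delta)/\eps\})$.
\end{lem}
\begin{proof}
Let $f$ be the indicator of a uniform set of $s=\lceil\eps2^n\rceil$
strings of even weight. A $k$-junta ignores some coordinate, and $f$ is
nonconstant on $s$ disjoint edges in that direction. So $f$ is $\eps$-far.
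The path on which all answers are zero accepts.

Suppose that $q\le2^{n-2}$. If $s=1$, then $f$ follows this path with
probability at least $1/2$, contradicting~\eqref{eq:yao}. Otherwise
$s\le2\eps2^n$, and each query on the path has answer $1$ with conditional
probability at most $s/2^{n-2}\le8\eps$. Hence
$\delta\ge(1-8\eps)^q\ge2^{-16\eps q}$.
\end{proof}

\begin{lem}\label{lem:parity}
We have $2^{-2q/k}\le\delta+(k+2)^2/n$.
\end{lem}
\begin{proof}
Let $f_j$ be the sum modulo $2$ of $j$ independent uniform coordinates.
Apply~\eqref{eq:yao} to $f_{k+2}$. This function is $1/2$-far unless a
coordinate is repeated, which has probability at most $(k+2)^2/n$.

Fix a leaf $L$ with queries $z^1,\dots,z^r$ and answer vector
$\beta\in\F_2^r$. Define a symmetric matrix, indexed by $\F_2^r$, by
\[
A(\gamma,\gamma')=\Pr_{i\in[n]}[(z^1_i,\dots,z^r_i)=\gamma+\gamma'].
\]
The function $f_j$ reaches $L$ with probability $m_j(L)=A^j(\beta,0)$.
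Lemma~\ref{lem:saglam} gives $m_{k+2}(L)\ge m_k(L)^{1+2/k}$. Every leaf
with $m_k(L)>0$ accepts, and there are at most $2^q$ leaves. By convexity,
$f_{k+2}$ is accepted with probability at least
$\sum_Lm_k(L)^{1+2/k}\ge2^{-2q/k}$.
\end{proof}

\subsection{Combining the bounds}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $2^n\le\log(1/\delta)/\eps$, Lemma~\ref{lem:sparse} suffices. Otherwise
it gives $q=\Omega(\log(1/\delta)/\eps)$, and in particular
$q=\Omega(1/\eps)$. We show that the other terms of~\eqref{eq:Q} are
$O(q)$.

The term $(\mu/\eps)\log(2\kappa/\mu)$ is $O(q)$ by
Lemma~\ref{lem:address} if $\kappa\ge32$, and it is $O(1/\eps)$ otherwise.

Next, $k\log(\mu/\eps)=O(q)$. This follows from Lemma~\ref{lem:address} if
$\kappa\ge\max\{32,k/2\}$. In the remaining case, \eqref{eq:kappa} gives
$k=O(\log(1/\eps))$, so the term is $O(\log^2(1/\eps))=O(1/\eps)$.

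If $d\le\kappa$, then $\mu=d$ and the proof is complete. If $d>\kappa$,
then $\mu/\eps\ge\max\{k,1/\eps\}$ by~\eqref{eq:kappa}, and so
$k\log(k/\eps)=O(q)$. Lemma~\ref{lem:parity} now gives
\[
k\log\min\{n,1/\delta\}\le2q+k\log\big(2(k+2)^2\big)=O(q).
\]
Since $\min\{d,k/\delta\}\le k\min\{n,1/\delta\}$, we conclude that
$k\log(\min\{d,k/\delta\}/\eps)=O(q)$.
\end{proof}

\section{Conclusions}
For $\eps\le1/16$ and $\delta\le1/3$, formula~\eqref{eq:Q} gives the
adaptive one-sided query complexity of Boolean junta testing up to a
constant factor, for both the uniform and an unknown distribution. At
constant confidence, the coefficient of $1/\eps$ is of order $k$ only when
both $n-k$ and $\log(2+\eps2^k)$ are $\Omega(k)$.

The proof of Lemma~\ref{lem:address} relies on the tester accepting every
transcript that is consistent with a junta, so it does not extend to
two-sided error. We do not determine how the two-sided complexity depends
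on $n-k$.

\end{document}
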